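\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
\textbf{\Large Neutrally Stable Hamiltonian Exosystems with\\ Nonresonant Frequencies and Quasi-Convex Twist\\[1ex] Are Integrable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The theory of nonlinear output regulation assumes that the exosystem is neutrally stable, so that every point near its equilibrium is recurrent. We determine what this assumption means for Hamiltonian exosystems of any dimension with rationally independent frequencies and quasi-convex twist. If the Hamiltonian is analytic and the twist satisfies a positivity condition, which holds for weakly coupled hardening oscillators, then neutral stability is equivalent to the convergence of a Birkhoff normalizing transformation. In this class, convergence is therefore a topological property of the real flow. No Diophantine condition is needed. Without the positivity condition we obtain normalizing coordinates of any finite order of smoothness. In these coordinates the patchy method for the Francis--Byrnes--Isidori equations extends from periodic orbits to invariant tori.
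\end{abstract}

\section{Introduction}
Consider a plant driven by an exosystem,
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad \dot w=s(w),\qquad y=h(x)+p(w),
\end{equation}
where $f,s,h,p$ vanish at the origin. The regulator problem asks for a stabilizing feedback that drives $y$ to zero. Isidori and Byrnes \cite{IB} showed that, when the linearized plant is stabilizable, the problem is solvable exactly when the Francis--Byrnes--Isidori (FBI) equations
\begin{equation}\label{eq:fbi}
\frac{\partial\pi}{\partial w}s(w)=f(\pi(w))+g(\pi(w))\kappa(w),\qquad h(\pi(w))+p(w)=0
\end{equation}
have a local solution. Their theorem assumes that the exosystem is \textit{neutrally stable}: the origin is Lyapunov stable and every nearby point is Poisson stable (see Remark~\ref{rem:R}).

Aguilar and Krener \cite{AK} compute the solution of \eqref{eq:fbi} for $w\in\R^2$. They expand it about periodic orbits of the exosystem and patch the expansions together, using Aulbach's theorem \cite{Au} on two-dimensional center manifolds. The periodic orbits are there because neutral stability has a rigid meaning in the plane.

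\begin{theorem}[Poincar\'e--Lyapunov]\label{thm:PL}
A real analytic planar vector field with nonzero imaginary eigenvalues at the origin is neutrally stable if and only if a real analytic change of coordinates brings it to the form $\dot\zeta=i\Omega(|\zeta|^2)\zeta$, with $\zeta\in\C$ and $\Omega$ real.
\end{theorem}

In higher dimensions such a structure is usually imposed as a further hypothesis, as in \cite{Ag}. It is natural to ask whether it already follows from neutral stability. The question is delicate for conservative exosystems, such as coupled undamped oscillators. Near a minimum of the energy, Lyapunov stability is automatic, and \textit{almost every} point is Poisson stable by Poincar\'e's recurrence theorem, even when the flow is chaotic. Neutral stability asks the same of the remaining null set.

In this paper we prove that this forces integrability for Hamiltonians with rationally independent frequencies and quasi-convex twist. Our main result, Theorem~\ref{thm:A}, is the analogue of Theorem~\ref{thm:PL}: if the Hamiltonian is analytic and the twist satisfies a positivity condition, then neutral stability holds if and only if there is a convergent transformation to Birkhoff normal form. Theorem~\ref{thm:B} drops analyticity and positivity, and gives a transformation of any prescribed finite smoothness.

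The convergence of the Birkhoff transformation has a long history. Siegel \cite{Si} proved that it generically diverges; see \cite{PM,Kr} for later results. It converges when there is a full set of commuting analytic first integrals, by theorems of R\"ussmann, Vey, Ito and Zung \cite{Ru1,Ve,It,Zu}. It also converges under an arithmetic condition when the normal form is a function of its quadratic part \cite{Ru2,Br}, a case that quasi-convexity excludes. These criteria start from analytic or formal data. We know of no earlier one, for systems with twist and several degrees of freedom, that starts from recurrence alone.

The closest work on the dynamical side concerns convex Hamiltonians on the cotangent bundle of a torus. There, minimization properties of the orbits yield a continuous foliation by invariant tori \cite{Ar,MS}, and tori filled with periodic orbits of equal action \cite{AABZ}. Lemma~\ref{lem:action} is a local version of those arguments, with recurrence as its hypothesis. Lemma~\ref{lem:small} quantifies Poincar\'e's observation \cite{Po} that such tori require resonant Fourier coefficients to vanish. Periodic tori are continued analytically in a parameter in \cite{AMS}, and potential theory is applied to normal forms in \cite{PM,Kr}. The main new step here is to pass from real tori away from the equilibrium to a full complex neighborhood of it, with losses small enough to be repeated infinitely often.

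The paper is arranged as follows. Section~\ref{sec:tori} states the results and derives the periodic tori from recurrence. Section~\ref{sec:ana} constructs the analytic transformation, and Section~\ref{sec:smooth} the finitely smooth one. Section~\ref{sec:fbi} returns to the FBI equations, and Section~\ref{sec:ex} gives examples.

\begin{remark}\label{rem:R}
A point is Poisson stable if it belongs to both its forward and its backward limit set. We use only the following consequence of neutral stability. A flow has \textit{property} (R) on an open set $V$ if every point whose forward (respectively backward) half-orbit stays in a compact subset of $V$ belongs to its own forward (respectively backward) limit set. This property passes to open subsets. It is preserved by changes of time and by homeomorphisms that carry oriented orbits to oriented orbits.
\end{remark}

\section{Neutral stability and periodic tori}\label{sec:tori}
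Let $w\in\R^{2m}$, $m\ge2$, and put
\[
\zeta_j=\frac{w_j+iw_{m+j}}{\sqrt2},\qquad \zeta_j^*=\frac{w_j-iw_{m+j}}{\sqrt2},\qquad I_j=\zeta_j\zeta_j^*.
\]
We use the same formulas for complex $w$. The exosystem is the Hamiltonian vector field $s=X_H$, given by $\dot\zeta_j=i\,\partial H/\partial\zeta_j^*$, $\dot\zeta_j^*=-i\,\partial H/\partial\zeta_j$. In the action-angle variables $\zeta_j=\sqrt{I_j}e^{i\theta_j}$, $\zeta^*_j=\sqrt{I_j}e^{-i\theta_j}$ it reads $\dot\theta=\partial_IH$, $\dot I=-\partial_\theta H$. The torus $\T^m=(\R/2\pi\Z)^m$ acts by translating the angles. For $k\in\Z^m$ we write
\[
P_k(I,\theta)=(2\pi)^{-m}\int_{\T^m}P(I,\theta+\varphi)e^{-ik\cdot\varphi}\,d\varphi .
\]
This also makes sense where some $I_j=0$, because the action is linear in $w$.

We assume that $H=\omega\cdot I+O(|w|^3)$ and that
\begin{itemize}
\item[(H1)] $k\cdot\omega\ne0$ for all nonzero $k\in\Z^m$.
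\end{itemize}
By Birkhoff's theorem \cite{Bi}, for every $L\ge5$ an analytic symplectic change of coordinates gives
\begin{equation}\label{eq:bnf}
H=N_0(I)+O(|w|^L),\qquad N_0(I)=\omega\cdot I+\tfrac12I\cdot MI+O(|I|^3),
\end{equation}
with $N_0$ a polynomial. The symmetric matrix $M$ is the \textit{twist}. Our conditions on it are:
\begin{itemize}
\item[(H2)] (Quasi-convexity) The quadratic form of $M$ is definite on $\omega^\perp$.
\item[(H3)] (Positivity) There is a vector $v$ with all $v_j>0$ such that $Mv\in\R\omega$.
\end{itemize}
For $m=2$, (H2) is the generic condition of isoenergetic nondegeneracy. Condition (H3) says that all modes can be excited in such a way that the frequency ratios do not change to first order.

\begin{theorem}\label{thm:A}
Let $H$ be real analytic and satisfy \textup{(H1)--(H3)}. The following are equivalent.
\begin{enumerate}
\item[(a)] The exosystem $X_H$ is neutrally stable.
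\item[(b)] It has property \textup{(R)} on a neighborhood of the origin.
\item[(c)] There is a real analytic symplectic local diffeomorphism $\Psi$, with $\Psi(0)=0$, such that $H\circ\Psi$ is a function of $I_1,\dots,I_m$ alone.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:B}
Let $H$ be $C^\infty$ and satisfy \textup{(H1)} and \textup{(H2)}. Then \textup{(a)} and \textup{(b)} are each equivalent to:
\begin{enumerate}
\item[(c$'$)] For every integer $q\ge2$ there is a $C^q$ symplectic local diffeomorphism $\Psi$, with $\Psi(0)=0$ and domain depending on $q$, such that $H\circ\Psi$ is a function of $I_1,\dots,I_m$ alone.
\end{enumerate}
\end{theorem}

Property (R) is a topological invariant, so Theorem~\ref{thm:A} has the following consequence.

\begin{corollary}
Suppose that two real analytic Hamiltonians satisfy \textup{(H1)--(H3)} and that their flows are topologically orbitally equivalent at the origin. If one has a convergent Birkhoff normalization, then so does the other.
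\end{corollary}

Under (c) or (c$'$) the actions are conserved and the flow is a translation on each torus, which gives (a). Clearly (a) implies (b). It remains to derive (c) and (c$'$) from (b).

We make one reduction. Replacing $H$ by $\pm H+CH^2$ changes time by the factor $\pm1+2CH$, so it affects none of (b), (c), (c$'$). It replaces $M$ by $\pm M+2C\omega\omega^T$, which by (H2) is positive definite for one choice of sign and large $C$. It also preserves (H3). So \textit{from now on $M$ is positive definite}. Under (H3) we scale $v$ so that $Mv=\varsigma\omega$ with $\varsigma=\pm1$.

We need the weak KAM theorem. Let $\cL(\theta,\dot\theta)$ be the Lagrangian of a Tonelli Hamiltonian on $\R^m\times\T^m$, that is, a smooth Hamiltonian that is superlinear and has positive definite Hessian in the momenta. A pair $(S,\alpha)$, with $S:\R^m\to\R$ continuous and $\alpha\in\R$, is \textit{dominated of class} $b\in\R^m$ if $S(\theta)-b\cdot\theta$ is periodic and
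\[
S(\gamma(t_2))-S(\gamma(t_1))\le\int_{t_1}^{t_2}\bigl(\cL(\gamma,\dot\gamma)+\alpha\bigr)\,dt
\]
for all piecewise $C^1$ curves $\gamma$ in $\R^m$ and all $t_1<t_2$. A curve that gives equality on every subinterval is \textit{calibrated}. A calibrated curve minimizes the action, so it is smooth and is the projection of an orbit.

\begin{theorem}[Fathi \cite{Fa}]\label{thm:fathi}
For each $b\in\R^m$ there is a dominated pair of class $b$ such that every point of $\R^m$ is the endpoint of a calibrated curve defined on $(-\infty,0]$.
\end{theorem}

In the next two lemmas the constants depend only on $M$.

\begin{lemma}\label{lem:action}
There is $c_0>0$ with the following property. Let $0<\varrho\le1$, and let $H=N(\eta)+P(\eta,\theta)$ be a smooth Hamiltonian with property \textup{(R)} on $\{|\eta|<\varrho\}\times\T^m$, such that
\[
\|N''-M\|\le c_0,\qquad \|P\|_{C^2}\le\delta,\qquad 0<\delta\le c_0\varrho^4 .
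\]
Fix $T>0$ and $n\in\Z^m$. Then all orbit segments of duration $T$ that lie in $|\eta|\le\varrho/8$, and along which the lifted angle increases by $2\pi n$, have the same action $\int_0^T(\eta\cdot\dot\theta-H)\,dt$.
\end{lemma}

\noindent\textbf{Proof.} Multiply $H-N(0)-\nabla N(0)\cdot\eta-\frac12\eta\cdot M\eta$ by a cutoff function of $\eta/\varrho$, and add back the subtracted terms. This gives a Hamiltonian $\tilde N+\tilde P$ on $\R^m\times\T^m$, equal to $H$ for $|\eta|\le\varrho/2$, with $\|\tilde N''-M\|\le Cc_0$ and $\|\tilde P\|_{C^2}\le\tilde\delta:=C\delta\varrho^{-2}$. It is Tonelli if $c_0$ is small. Its Lagrangian satisfies $|\cL-\cL_0(\dot\theta)|\le\tilde\delta$, where the Legendre transform $\cL_0$ of $\tilde N$ has bounded Hessian.

Let $|b|\le\varrho/4$, and let $\gamma$ be calibrated on $(-\infty,0]$ by a dominated pair of class $b$. Denote its momentum by $\eta(t)$. Put $t_0=\tilde\delta^{-1/2}$, and let $e$ be $\pm2\pi$ times a coordinate vector. Comparing $\gamma$ with $\gamma(t)+(1+t/t_0)e$ on $[-t_0,0]$ gives
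\[
b\cdot e\le\frac1{t_0}\int_{-t_0}^0\nabla\cL_0(\dot\gamma)\cdot e\,dt+\frac C{t_0}+2t_0\tilde\delta .
\]
By Hamilton's equations, $\nabla\cL_0(\dot\gamma)=\eta(t)+O(\tilde\delta)=\eta(0)+O(t_0\tilde\delta)$ on this interval. Hence $|\eta(0)-b|\le C\tilde\delta^{1/2}\le\varrho/8$, and the same holds at all earlier times. The backward half-orbit thus stays in $|\eta|\le3\varrho/8$, and by (R) its endpoint lies in its backward limit set. Every segment of the full orbit is then a limit of calibrated segments, up to lattice translations. So $\gamma$ extends to a curve calibrated on all of $\R$.

Fix $\vartheta\in\R^m$. We claim that the final momentum $Y(b)$ of such a curve with $\gamma(0)=\vartheta$ depends only on $b$. Let $\gamma$ and $\gamma'$ be two of them, calibrated by $(S,\alpha)$ and $(S',\alpha')$. The function $S'-S$ is periodic, and
\[
(S'-S)(\gamma(t_2))-(S'-S)(\gamma(t_1))\le(\alpha'-\alpha)(t_2-t_1).
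\]
Letting $t_1\to-\infty$ gives $\alpha'\ge\alpha$, and by symmetry $\alpha'=\alpha$. So $S'-S$ is nonincreasing along $\gamma$, and by recurrence it is constant for $t\le0$. The curve that follows $\gamma$ for $t\le0$ and $\gamma'$ for $t\ge0$ is therefore calibrated by $(S',\alpha')$. It has no corner, which proves the claim.

The map $Y$ is defined on $|b|\le\varrho/4$ by Theorem~\ref{thm:fathi}. To see that it is continuous, let $b_i\to b$. The constants $\alpha_i$ are time averages of $b_i\cdot\dot\gamma_i-\cL$, so they are bounded. Domination along unit speed segments then makes the $S_i$ uniformly Lipschitz. After adding constants and passing to a subsequence, the pairs converge to a dominated pair of class $b$ and the orbits to a calibrated orbit. By the claim, $Y(b_i)\to Y(b)$.

Since $|Y(b)-b|\le\varrho/8$, Brouwer's theorem applied to $b\mapsto b+\eta_0-Y(b)$ shows that $Y$ takes every value $\eta_0$ with $|\eta_0|\le\varrho/8$. So each segment in the statement is calibrated by some pair, and its action is $2\pi b\cdot n-\alpha T$. By domination, this is at most the action of any other such segment. \done

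\begin{lemma}\label{lem:small}
In Lemma~\ref{lem:action}, suppose also that $T\nabla N(0)=2\pi n$, $T\ge1$ and $T\delta\le c_0\varrho$. If $c_0$ is small enough, then
\[
|P_k(0,\theta)|\le CT^2\delta^2\qquad\text{for all }k\ne0\text{ with }k\cdot n=0 .
\]
\end{lemma}

\noindent\textbf{Proof.} Rescale time to $[0,1]$ and solve
\begin{equation}\label{eq:ivp}
\eta'=-T\partial_\theta P,\qquad\theta'=T(\nabla N+\partial_\eta P),\qquad(\eta,\theta)(0)=(\eta_0,\vartheta),
\end{equation}
for $|\eta_0|\le C_1T\delta$. Then $\eta(t)=\eta_0+O(T\delta)$, and the map
\begin{equation}\label{eq:shoot}
\eta_0\longmapsto\eta_0-T^{-1}M^{-1}\bigl(\theta(1)-\vartheta-2\pi n\bigr)
\end{equation}
has values of norm at most $C(1+c_0C_1)T\delta$. For $C_1$ large and $c_0$ small, it sends the ball $|\eta_0|\le C_1T\delta$ into the concentric ball of one quarter the radius. A fixed point gives a segment with $\theta(1)=\vartheta+2\pi n$, along which $\eta=O(T\delta)$ and $\theta(t)=\vartheta+2\pi nt+O(T^2\delta)$. Its action $W(\vartheta)$ satisfies
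\begin{equation}\label{eq:W}
\begin{aligned}
\frac{W(\vartheta)}T&=\int_0^1(\eta\cdot\nabla N-N+\eta\cdot\partial_\eta P-P)\,dt\\
&=-N(0)-\int_0^1P(0,\vartheta+2\pi nt)\,dt+O(T^2\delta^2).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:action}, $W$ is constant. Now take the $k$th Fourier component in $\vartheta$. \done

Periodic frequencies are plentiful on a resonance. The integer vectors $k_je_i-k_ie_j$, where $(e_i)$ is the standard basis, span $k^\perp$. Therefore
\begin{equation}\label{eq:lattice}
\text{every vector in $k^\perp$ is within $C|k|$ of some $2\pi n$ with $n\in\Z^m\cap k^\perp$.}
\end{equation}

\section{Computation of the analytic normalization}\label{sec:ana}
In this section we prove that (b) implies (c), beginning with an outline. To remove a perturbation $P$ from $H=N(I)+P$, one divides $P_k$ by $k\cdot\nabla N$. Lemma~\ref{lem:small} shows that $P_k$ is very small on the real tori where this divisor vanishes. We need the same at its complex zeros near the origin, where the actions may be zero, negative or nonreal.

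We reach these in two moves. Along a line of proportional frequency vectors, the equality of actions in Lemma~\ref{lem:action} continues analytically. By (H3), the lines that pass close to $\omega$ do contain frequencies of real tori. Across these lines we use the maximum principle, with a weight chosen so that the gain on the real domain is kept in full. The division is then made with the following theorem.

\begin{theorem}[Ohsawa--Takegoshi \cite{OT}]\label{thm:OT}
Let $G\subset\C^m$ be a bounded pseudoconvex domain, $\Sigma$ a complex hyperplane, and $\varphi$ a plurisubharmonic function on $G$. Every holomorphic function $F$ on $G\cap\Sigma$ for which the right side below is finite has a holomorphic extension $E$ to $G$ with
\[
\int_G|E|^2e^{-\varphi}\le C\int_{G\cap\Sigma}|F|^2e^{-\varphi},
\]
where $C$ depends only on a bound for the diameter of $G$.
\end{theorem}

Let $\rho>0$ be small. Identify $\omega^\perp$ isometrically with $\R^{m-1}$, and parametrize frequency vectors by
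\[
\Omega(\tau,\xi)=(1+\varsigma\rho\tau)(\omega+\rho^2\xi),\qquad(\tau,\xi)\in\C\times\C^{m-1}.
\]
On $|\tau|,|\xi|<3$ this map is injective, and its inverse has derivative $O(\rho^{-2})$. For $0\le a\le\frac12$ define
\begin{gather*}
U_a(\xi)=\re(\xi\cdot\xi)+3|\im\xi|-1+a,\\
G_a=\{(\tau,\xi):|\tau|<2-a,\ |\im\xi|<1,\ U_a(\xi)<0\},
\end{gather*}
where the dot product is bilinear. The function $U_a$ is plurisubharmonic, and $G_a$ is star-shaped and pseudoconvex. On $G_a$ we have $U_a\ge-1$, $|\re\xi|<1$ and $|\im\xi|<\frac12$.

Put $R_a=\rho^{1/3}e^{-a}$. A \textit{stage} of the construction consists of numbers $a,\Lambda$ and maps $\cI,N,P$ with the following properties.
\begin{itemize}
\item[(S1)] $\cI:G_a\to\C^m$ is holomorphic and injective, $N$ is holomorphic on its image, and
\[
\nabla N\circ\cI=\Omega,\qquad|\cI(\tau,\xi)-\rho\tau v|\le\rho^{3/2},\qquad\|N''-M\|\le\rho^{1/2}.
\]
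\item[(S2)] $P$ is holomorphic on $D_a$ and $|P|\le e^{\Lambda U_a(\xi)}$ there. Here, for $b\ge a$,
\[
D_b=\{w\in\C^{2m}:|\zeta_j|,|\zeta_j^*|<R_b\text{ for all }j,\ I(w)\in\cI(G_b)\},
\]
and $(\tau,\xi)=\cI^{-1}(I(w))$.
\item[(S3)] The maps $\cI,N,P$ commute with complex conjugation, and $H=N(I)+P$ has property (R) on $D_a\cap\R^{2m}$.
\end{itemize}
Thus $P$ is exponentially small in the middle of the domain, but only bounded where $U_a$ tends to zero.

Let $\sigma>0$ satisfy $a+7\sigma\le\frac12$, and put $\Gamma=\Lambda/(\rho\sigma)$, where $\Lambda\ge1$. We write $X\lesssim Y$ if $X\le\Gamma^cY$ with an exponent $c$ that depends only on $m$. Constants that depend on the original Hamiltonian are absorbed by taking $\rho$ small. We assume that
\begin{equation}\label{eq:small}
e^{-\Lambda\sigma}\le\Gamma^{-c_*},
\end{equation}
where $c_*=c_*(m)$ is large compared with the finitely many exponents that occur below.

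\begin{remark}\label{rem:cauchy}
The function $U_a$ has Lipschitz constant at most $4$ near $G_0$, and $\Lambda\sigma$ is large. So for $b\ge a$, each point of $G_{b+\sigma}$ is the center of a ball of radius $2/\Lambda$ in $G_b$. By (S1), $\cI^{-1}$ has derivative $O(\rho^{-2})$. So each point of $\cI(G_{b+\sigma})$, or of $D_{b+\sigma}$, is the center of a ball of radius $2\Gamma^{-4}$ in $\cI(G_b)$, or in $D_b$. On all these balls $\Lambda U_a$ varies by a bounded amount. Cauchy's estimates therefore preserve our weighted bounds, at the cost of a power of $\Gamma$ and an increase of $b$ by $\sigma$.
\end{remark}

We now pass from one stage to the next. Put $a'=a+2\sigma$ and $K=\Lambda/\sigma$.

\begin{enumerate}
\item \textit{Fourier components.} Let $k_j^\pm=\max(\pm k_j,0)$ and
\[
V_k(w)=\prod_j(\zeta_j/R_{a+\sigma})^{k_j^+}(\zeta_j^*/R_{a+\sigma})^{k_j^-},
\]
so that $|V_k|\le1$ on $D_{a+\sigma}$. Then
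\begin{equation}\label{eq:Fk}
P_k=V_k\,F_k(\tau,\xi),\qquad|F_k|\le e^{-\sigma|k|}e^{\Lambda U_a}\quad\text{on }G_a,
\end{equation}
with $F_k$ holomorphic. Indeed, a fiber of $I$ in $D_a$ on which no $I_j$ vanishes is a product of annuli. On it, $P_k/V_k$ is invariant under rotations and hence constant. For $R_{a+\sigma}<R<R_a$, define $F_k$ by evaluating $P_k/V_k$ at the point where $(\zeta_j,\zeta_j^*)=(R,I_j/R)$ if $k_j\ge0$, and $(\zeta_j,\zeta_j^*)=(I_j/R,R)$ otherwise. The identity in \eqref{eq:Fk} extends to all fibers by continuity, and the bound follows on letting $R\to R_a$.

The divisor is $d_k=k\cdot\Omega$. If $k\ne0$ and $|k\cdot\omega|\ge4\rho^2|k|$, then $|d_k|\ge\rho^2$ on $G_a$. We call the other $k$ with $0<|k|\le K$ \textit{resonant}. For these, the projection $k'$ of $k$ on $\omega^\perp$ has length at least $\frac12$, and
\begin{equation}\label{eq:dk}
d_k=(1+\varsigma\rho\tau)\rho^2|k'|\,l_k(\xi),
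\end{equation}
where $l_k$ is affine, with real coefficients and gradient of length one. Let $\Sigma_k$ be the hyperplane $\{(\tau,\xi):l_k(\xi)=0\}$.

\item \textit{Continuation along a line of frequencies.} Let $k$ be resonant, and let $\xi$ be real with $l_k(\xi)=0$ and $U_{a'}(\xi)\le0$. Put $\epsilon=e^{\Lambda U_a(\xi)}$, so that $\epsilon\le\Gamma^{-2c_*}$. We claim that
\begin{equation}\label{eq:real}
|F_k(\tau,\xi)|\lesssim\epsilon^{4/3}\qquad\text{for all complex }\tau\text{ with }|\tau|<2-a-\sigma .
\end{equation}

Let $T_0=\epsilon^{-1/3}$, and apply \eqref{eq:lattice} to $T_0(\omega+\rho^2\xi)$. We obtain $n\in\Z^m\cap k^\perp$ with $2\pi n=T_1(\omega+\rho^2\xi^\circ)$, where $T_1=T_0+O(K)$, $\xi^\circ$ is real, and $|\xi^\circ-\xi|\lesssim\epsilon^{1/3}$. Put
\[
I^\circ(\tau)=\cI(\tau,\xi^\circ),\qquad T(\tau)=T_1/(1+\varsigma\rho\tau).
\]
Then $T\nabla N(I^\circ)=2\pi n$ and $T_0/2\le|T|\le2T_0$.

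Let $\mathcal A$ be the annulus $1<|\tau|<2-a-\sigma$, slit along the negative axis. By (S1), on $\mathcal A$ we have $|I_j^\circ|\ge\rho v_j/2$, and $I_j^\circ>0$ when $\tau$ is positive. This is where (H3) is used. Write $I=I^\circ(\tau)+\eta$, and introduce angles using the branch of $\sqrt{I_j}$ that is positive for positive $\tau$ and real $\eta$. Consider the connected open set
\[
\mathcal X=\bigl\{(\tau,\vartheta)\in\mathcal A\times\C^m:\ |I_j^\circ(\tau)|^{1/2}e^{|\im\vartheta_j|}<R_{a+\sigma}\text{ for all }j\bigr\},
\]
which contains $\mathcal A\times\R^m$. Let $\varrho=\Gamma^{-4}$. If $(\tau,\vartheta)\in\mathcal X$, $|\eta|<2\varrho$ and $|\im(\theta-\vartheta)|<\sigma/2$, then the point $(\eta,\theta)$ lies in $D_a$ and $|P|\le C\epsilon$ there. For $|\eta|<\varrho$ and $|\im(\theta-\vartheta)|<\sigma/4$, the derivatives of $P$ in $(\eta,\theta)$ up to order two are therefore bounded by some $\delta\lesssim\epsilon$.

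We repeat the construction in Lemma~\ref{lem:small} with the complex parameters $T=T(\tau)$ and $\vartheta$, on the ball $|\eta_0|\le C_1T_0\delta$. Since $T_0^2\delta\lesssim\epsilon^{1/3}$ and $2\pi n$ is real, the solutions of \eqref{eq:ivp} stay in the region just described. The map \eqref{eq:shoot} is holomorphic and sends the ball into the ball of one quarter the radius. By Cauchy's estimate it is a uniform contraction of the smaller ball. Its fixed point, and the action $W(\tau,\vartheta)$, are thus holomorphic on $\mathcal X$. The expansion \eqref{eq:W} holds throughout $\mathcal X$ with error $O(T_0^2\delta^2)$.

For positive $\tau$ and real $\vartheta$ these are real orbit segments, and Lemma~\ref{lem:action} applies by (S3). Thus $W(\tau,\vartheta)=W(\tau,0)$ for such arguments, and by the identity theorem on all of $\mathcal X$. The $k$th Fourier component of \eqref{eq:W} now gives
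\[
|P_k(I^\circ(\tau),\vartheta)|\le CT_0^2\delta^2\lesssim\epsilon^{4/3}\qquad\text{on }\mathcal X .
\]
For fixed $\tau$, the supremum of $|V_k|$ over these points is $1$. So $|F_k(\tau,\xi^\circ)|\lesssim\epsilon^{4/3}$ on $\mathcal A$. By continuity and the maximum principle, this holds on the whole disc $|\tau|<2-a-\sigma$. Finally, Cauchy's estimate gives $|F_k(\tau,\xi)-F_k(\tau,\xi^\circ)|\lesssim\epsilon\cdot\epsilon^{1/3}$. This proves \eqref{eq:real}.

\item \textit{Continuation across the lines.} For resonant $k$ we claim that
\begin{equation}\label{eq:complex}
|F_k|\le e^{\frac43\Lambda U_{a'}}\qquad\text{on }\Sigma_k\cap G_{a'}.
\end{equation}
At real $\xi$ this follows from \eqref{eq:real} and \eqref{eq:small}, because $U_{a'}=U_a+2\sigma$. The inequality also holds at boundary points with $U_{a'}=0$, since $|F_k|\le1$. Now fix a point $(\tau,\xi_1+i\xi_2)$ of $\Sigma_k\cap G_{a'}$ with $\xi_1,\xi_2$ real and $\xi_2\ne0$. Since $l_k$ has real coefficients, it vanishes at $\xi_1+\lambda\xi_2$ for all $\lambda\in\C$. The function $\lambda\mapsto U_{a'}(\xi_1+\lambda\xi_2)$ is \textit{harmonic} for $\im\lambda>0$. Hence $\log|F_k|-\frac43\Lambda U_{a'}$ is subharmonic on the bounded open set
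\[
\{\lambda:\ \im\lambda>0,\ (\tau,\xi_1+\lambda\xi_2)\in G_{a'}\}.
\]
At each boundary point of this set, either $\lambda$ is real or $U_{a'}=0$. The maximum principle gives \eqref{eq:complex} at $\lambda=i$.

\item \textit{Division.} For resonant $k$, apply Theorem~\ref{thm:OT} to $F_k$ on $\Sigma_k\cap G_{a'}$, with $\varphi=\frac83\Lambda U_{a'}$. By \eqref{eq:complex} and the mean value inequality on balls of radius $1/\Lambda$, the extension satisfies
\[
|E_k|\lesssim e^{\frac43\Lambda U_{a'}}\qquad\text{on }G_{a+3\sigma}.
\]
Put $E_k=0$ if $\Sigma_k$ misses $G_{a'}$ or if $k$ is not resonant. For $0<|k|\le K$, the quotient $Q_k=(F_k-E_k)/(id_k)$ is holomorphic on $G_{a'}$, and $|Q_k|\lesssim e^{\Lambda U_{a'}}$ on $G_{a+4\sigma}$. This is immediate if $k$ is not resonant, and it follows from \eqref{eq:dk} at points where $|l_k|\ge1/(2\Lambda)$. At the remaining points, use the maximum principle on the disc of radius $1/\Lambda$ in the direction $\nabla l_k$.

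Let $\chi=\sum_{0<|k|\le K}V_kQ_k$. Since $X_N(V_kQ_k)=id_kV_kQ_k$, we have
\[
X_N\chi=P-P_0-\mathcal E,\qquad\mathcal E=\sum_{0<|k|\le K}V_kE_k+\sum_{|k|>K}P_k ,
\]
where $P_0$ is the component $k=0$. By \eqref{eq:Fk}, the last sum is $\lesssim e^{-\Lambda}e^{\Lambda U_a}\le e^{2\Lambda U_a}$. Therefore
\[
|\chi|\lesssim e^{\Lambda U_{a'}},\qquad|\mathcal E|\lesssim e^{\frac43\Lambda U_{a'}}\qquad\text{on }D_{a+4\sigma}.
\]
Averaging $\chi(w)$ with $\overline{\chi(\bar w)}$, and likewise for $\mathcal E$, we may assume that both commute with conjugation.

\item \textit{The new Hamiltonian.} On $D_{a+5\sigma}$ we have $|X_\chi|\lesssim e^{\Lambda U_{a'}}\le e^{-\Lambda\sigma}$. So for $0\le t\le1$ the flow $\Phi^t$ of $X_\chi$ moves the points of $D_{a+6\sigma}$ by less than $\Gamma^{-4}$. Put $\Phi=\Phi^1$. Since $X_\chi N=-X_N\chi$, Taylor's formula gives $H\circ\Phi=N_++P_+$, where
\[
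N_+=N+P_0,\qquad P_+=\mathcal E+\int_0^1\bigl(X_\chi P-(1-t)X_\chi X_N\chi\bigr)\circ\Phi^t\,dt .
\]
By Remark~\ref{rem:cauchy} the integral is $\lesssim e^{2\Lambda U_{a'}}$. Hence $|P_+|\lesssim e^{\frac43\Lambda U_{a'}}$ on $D_{a+6\sigma}$.

\item \textit{The new frequencies.} The function $P_0$ depends only on $I$, and its first two derivatives are $\lesssim e^{-\Lambda\sigma}$ on $\cI(G_{a+\sigma})$. Thus $\psi=\Omega^{-1}\circ\nabla N_+\circ\cI$ is $C^1$-close to the identity on $G_{a+\sigma}$, with error $\lesssim e^{-\Lambda\sigma}$. By the contraction principle it has a holomorphic inverse $\psi^{-1}:G_{a+7\sigma}\to G_{a+6\sigma}$ that is equally close to the identity. Set
\[
\cI_+=\cI\circ\psi^{-1},\qquad a_+=a+7\sigma,\qquad\Lambda_+=\tfrac43\Lambda .
\]
The new domain lies in $D_{a+6\sigma}$, and the change from $\cI$ to $\cI_+$ alters $\Lambda U_{a'}$ by at most $1$. Since $U_{a_+}=U_{a'}+5\sigma$, condition \eqref{eq:small} absorbs the power of $\Gamma$ in Step~5 and gives (S2). Condition (S3) holds because $\Phi$ is a real diffeomorphism onto its image that conjugates the flows. In (S1), the identity $\nabla N_+\circ\cI_+=\Omega$ holds by construction, and the two quantities to be bounded grow by at most $\Gamma^{-4}$.
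\end{enumerate}

It remains to show that these steps can be repeated indefinitely and lead to a limit.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:A}.} Assume (b). Start from \eqref{eq:bnf} with $N=N_0$, $\cI=(\nabla N_0)^{-1}\circ\Omega$ and $a=0$, and put
\[
\Lambda_\nu=\left(\tfrac43\right)^\nu\tfrac L4\log\tfrac1\rho,\qquad\sigma_\nu=\frac1{30(\nu+1)^2},\qquad\nu=0,1,\dots
\]
Then $7\sum\sigma_\nu<\frac12$. For small $\rho$ we have $\log\Gamma_\nu\le2(\nu+1)\log\frac1\rho$, while $\Lambda_\nu\sigma_\nu\ge cL(\nu+1)\log\frac1\rho$ with an absolute constant $c>0$. So \eqref{eq:small} holds for all $\nu$ if $L=L(m)$ is large. Fix such an $L$, and then take $\rho$ small.

On the initial domain, $|P|\le C\rho^{L/3}\le e^{-\Lambda_0}$, which gives (S2). Condition (S3) follows from (b). Since $Mv=\varsigma\omega$, we have $\cI=\rho\tau v+O(\rho^2)$ and $N''=M+O(\rho)$. As $\sum\Gamma_\nu^{-4}\le\rho^4$, the inequalities in (S1) hold at every stage.

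Let $\mathcal B$ be the complex ball $|w|<\rho^2$. Its points have initial coordinates $(\tau,\xi)=O(\rho^2)$, and step $\nu$ changes these by at most $\Gamma_\nu^{-4}$. So $\mathcal B$ lies in the domain of every stage, and at stage $\nu$ we have $|P|\le e^{-\Lambda_\nu/4}$ on $\mathcal B$.

The compositions $\Phi_0\circ\dots\circ\Phi_{\nu-1}$ are real symplectic maps of $\mathcal B$ into the bounded initial domain. By Montel's theorem, a subsequence converges to a real holomorphic map $\Psi$. It is symplectic and hence a local diffeomorphism. The function $H\circ\Psi$ is a limit of $\T^m$-invariant functions, so it is a convergent power series in $I$. In particular $\Psi(0)$ is a critical point of $H$ near the origin, so $\Psi(0)=0$. \done

\begin{remark}
The proof uses (H1) only to obtain \eqref{eq:bnf} with $L=L(m)$. So Theorem~\ref{thm:A} remains true if resonances are excluded only up to that order.
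\end{remark}

\section{Computation of the smooth normalization}\label{sec:smooth}
Without (H3) we stay in the real domain. The difficulty is now that a resonance may graze a plane $\zeta_j=0$, where there are no tori of full dimension. Convexity will show that the corresponding component $P_k$ vanishes there to high order. The iteration with smoothing follows Moser \cite{Mo}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:B}.} Assume (b) and fix $q$. Let $A=A(m,q)$ be a large integer and $J=300A$. We work on real polydiscs $|\zeta_j|<R$ with $\rho\le R\le2\rho$ and $\rho$ small. At a stage of scale $\ell\le\rho^2$, the smooth Hamiltonian $H$ has property (R), $N$ is its average over $\T^m$, $P=H-N$, and
\begin{equation}\label{eq:stage}
|\partial_w^\beta H|\le\ell^{-|\beta|}\quad(|\beta|\le J),\qquad|P|\le\epsilon:=\ell^A,\qquad\|N-N_0\|_{C^4}\le\rho,
\end{equation}
where the last norm is taken in $w$. By \eqref{eq:bnf} with $L=2A+1$, this holds initially with $R=2\rho$ and $\ell=\rho^2$. Put
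\[
\lambda=\ell^{1.01},\qquad\mu=\ell^{1.02},\qquad\ell_+=\ell^{1.03}.
\]
In passing to the scale $\ell_+$ we decrease $R$ by $O(\ell)$ without further mention. The total decrease is less than $\rho$. In this proof $X\lesssim Y$ means $X\le C\ell^{-c}Y$, where $c$ depends only on $m$, and $C$ does not depend on $\rho$ or on the stage.

\textit{Preliminary bounds.} Interpolation in \eqref{eq:stage} gives $\|P\|_{C^2}\lesssim\epsilon$. Since $\ell^{-J}\le\lambda^{4-J}$, it also gives $|\partial^\beta N|\le C\lambda^{4-|\beta|}$ for $4\le|\beta|\le J$. The identity
\[
\frac{\partial N}{\partial I_j}(w)=\int_0^1\frac{\partial^2N}{\partial w_j^2}(w_1,\dots,tw_j,\dots,w_{2m})\,dt
\]
then shows that the Hessian of $N$ in $I$ is $M+O(\rho)$, and that $d_k=k\cdot\nabla_IN$ satisfies
\begin{equation}\label{eq:dsmooth}
|\partial_w^\beta d_k|\le C|k|\lambda^{2-|\beta|}\qquad(2\le|\beta|\le J-2).
\end{equation}
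Integration by parts gives $|P_k|\le C(\ell|k|)^{-J}$. As $(\lambda/\ell)^J=\epsilon^3$, the components with $|k|>1/\lambda$ have sum $\lesssim\epsilon^3$.

\textit{Division.} For $0<|k|\le1/\lambda$ we construct $\chi_k$ with
\begin{equation}\label{eq:div}
|P_k-id_k\chi_k|\lesssim\epsilon^{1.05},\qquad|\chi_k|\lesssim\epsilon,\qquad|\partial^\beta\chi_k|\lesssim\lambda^{-|\beta|}\quad(|\beta|\le J-3).
\end{equation}
Since $M$ is positive definite, there is an index $j$ with $k_j(Mk)_j\ge c_1|k|^2$. Hence both $|k_j|$ and $|\partial d_k/\partial I_j|$ are at least $c_2|k|$, where $c_1,c_2>0$ depend only on $M$. If $|k_j|<J$, then $k$ lies in a fixed finite set. By (H1), $|d_k|$ is then bounded below, and we take $\chi_k=P_k/(id_k)$.

Suppose that $|k_j|\ge J$. Then $P_k$ vanishes to order $J$ on $\zeta_j=0$, so $|P_k|\le C\epsilon^3$ where $|\zeta_j|\le\lambda$. We next show that
\begin{equation}\label{eq:zero}
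|P_k|\lesssim\epsilon^{1.05}\qquad\text{where }d_k=0\text{ and }|\zeta_j|\ge\lambda/2 .
\end{equation}
Let $\varrho=\epsilon^{1/10}$, which is much smaller than $\lambda^2$, and let $T=\varrho^{-2}$. Starting from such a point, increase each $I_i$ with $i\ne j$ by $3\varrho$, and change $I_j$ by $O(\varrho)$ to restore $d_k=0$. By \eqref{eq:lattice}, a further change of $I$ by $O(|k|/T)$, which is less than $\varrho$, achieves $T\nabla N=2\pi n$ with $n\in\Z^m\cap k^\perp$. On the ball of radius $\varrho$ about this value of $I$, all actions exceed $\varrho$. So there the $C^2$ norm of $P$ in action-angle variables is at most some $\delta\lesssim\epsilon\varrho^{-2}=\varrho^8$. Lemma~\ref{lem:small} gives $|P_k|\lesssim\varrho^{12}=\epsilon^{1.2}$ on the periodic torus. This torus passes within $O(\varrho^{1/2})$ of the original point, which proves \eqref{eq:zero}.

Cover $\{|\zeta_j|\ge\lambda\}$, with bounded overlap, by balls whose radius is a small constant times $\lambda$. At a center $w^\circ$ we have $|\nabla_wd_k|\ge c_2|k|\lambda$. In the variable $(w-w^\circ)/\lambda$, the function $\tilde d=d_k/(\lambda|\nabla_wd_k(w^\circ)|)$ has a unit gradient at the center, and by \eqref{eq:dsmooth} it has bounded derivatives of orders $2$ to $J-2$. There are two cases. Either $|\tilde d|$ is bounded below on the ball, and we divide $P_k$ by it. Or there are coordinates $(\tilde d,w')$, with bounded derivatives, on a box in $\{|\zeta_j|\ge\lambda/2\}$ that contains the ball and meets $\tilde d=0$. In that case
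\[
P_k(\tilde d,w')=P_k(0,w')+\tilde d\int_0^1(\partial_1P_k)(t\tilde d,w')\,dt,
\]
and the first term is bounded by \eqref{eq:zero}. Gluing the quotients with a partition of unity at scale $\lambda$ proves \eqref{eq:div}.

Since $d_k$ is $\T^m$-invariant, we may replace $\chi_k$ by its $k$th Fourier component. Then $X_N\chi_k=id_k\chi_k$.

\textit{The next stage.} Let $\chi$ be the convolution of $\re\sum_k\chi_k$, at scale $\mu$, with a smooth compactly supported kernel of integral one whose moments of orders $1$ to $J$ vanish. The convolution changes the sum in $C^1$ by $\lesssim(\mu/\lambda)^{J-4}\le\epsilon^2$. Hence
\[
|P-X_N\chi|\lesssim\epsilon^{1.05},\qquad|\partial^\beta\chi|\lesssim\epsilon\mu^{-|\beta|}\quad(|\beta|\le J+1).
\]
Rescaling by $\mu$ shows that the time-one map $\Phi$ of $X_\chi$ satisfies $|\partial^\beta(\Phi-\mathrm{id})|\lesssim\epsilon\mu^{-|\beta|}$ for $|\beta|\le J$. So $H_+=H\circ\Phi$ has $|\partial^\beta H_+|\le C\mu^{-|\beta|}\le\ell_+^{-|\beta|}$ for $1\le|\beta|\le J$.

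Taylor's formula gives $|H_+-N|\lesssim\epsilon^{1.05}$. For $A$ large this implies $|H_+-N|\le\frac12\epsilon^{1.03}=\frac12\ell_+^A$, and so $|P_+|\le\ell_+^A$. By interpolation $\|N_+-N\|_{C^4}\le C\ell_+^{A-5}$, and the sum of these increments is $o(\rho)$. Thus \eqref{eq:stage} holds at every stage.

For $A$ large we also have $\|\Phi-\mathrm{id}\|_{C^{q+1}}\le\ell$. These bounds are summable, so the compositions converge in $C^q$ on $|\zeta_j|<\rho$ to a symplectic map $\Psi$. The function $H\circ\Psi$ is $\T^m$-invariant, and $\Psi(0)=0$ as before. \done

\section{Patchy solution of the FBI equations}\label{sec:fbi}
Suppose that the plant in \eqref{eq:plant} is smooth, has a well-defined relative degree, and has hyperbolic zero dynamics. As explained in \cite{IB,AK}, \eqref{eq:fbi} then reduces to
\[
\frac{\partial\phi}{\partial w}s(w)=B\phi+Z(w,\phi),
\]
where $B$ has no imaginary eigenvalues, and $Z(w,z)$ and $\partial Z/\partial z$ vanish at the origin. Fix an order $d\ge1$. The center manifold theorem \cite{Ca} provides a $C^{d+1}$ solution with $\phi(0)=0$.

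Let the exosystem be smooth, Hamiltonian and neutrally stable, and let it satisfy (H1) and (H2). Take the coordinates of Theorem~\ref{thm:B} with $q=d+3$, and write $\zeta_j=r_je^{i\theta_j}$. The exosystem becomes $\dot r=0$, $\dot\theta=\Omega(r)$, and the equation becomes
\begin{equation}\label{eq:torus}
\Omega(r)\cdot\partial_\theta\phi=B\phi+Z(\theta,r,\phi).
\end{equation}
Differentiation shows that the coefficients $\phi_\beta=\partial_r^\beta\phi$, $1\le|\beta|\le d$, satisfy linear equations
\begin{equation}\label{eq:lin}
\Omega(r)\cdot\partial_\theta\phi_\beta=\Bigl(B+\frac{\partial Z}{\partial z}(\theta,r,\phi)\Bigr)\phi_\beta+\mathcal F_\beta,
\end{equation}
where $\mathcal F_\beta$ is determined by the coefficients of lower order and their $\theta$-derivatives.

\begin{corollary}
Under these assumptions there is $r_0>0$ such that, on each torus with $r\in[0,r_0]^m$, equation \eqref{eq:torus} has exactly one small periodic solution and each equation \eqref{eq:lin} has exactly one periodic solution. Divide $[0,r_0]^m$ into cubes of side $\Delta$, and over the cube with center $r^\circ$ use
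\[
\sum_{|\beta|\le d}\phi_\beta(\theta,r^\circ)\frac{(r-r^\circ)^\beta}{\beta!}.
\]
The resulting patches are invariant under the exosystem, and the approximation differs from $\phi$ by $O(\Delta^{d+1})$, uniformly.
\end{corollary}

\noindent\textbf{Proof.} The center manifold gives existence. Along a line $\theta+t\Omega(r)$, the difference of two solutions is a bounded solution of $\dot z=(B+E(t))z$ with $\sup\|E\|$ small. Since $B$ is hyperbolic, it vanishes. The error bound is Taylor's theorem, as in \cite{AK}. \done

\section{Examples}\label{sec:ex}
\begin{example}
The nonlinear exosystem used in \cite{AK} is an undamped Duffing oscillator. Consider two such oscillators with a coupling,
\[
H=\omega_1I_1+\omega_2I_2+a_1w_1^4+a_2w_2^4+b\,w_1^2w_2^2+O(|w|^5),
\]
where $H$ is analytic, $\omega_j,a_j>0$, and $\omega_1/\omega_2$ is irrational. Averaging the quartic terms gives $M_{jj}=3a_j$ and $M_{12}=b$. Suppose that
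\[
v_1=3a_2\omega_1-b\omega_2\qquad\text{and}\qquad v_2=3a_1\omega_2-b\omega_1
\]
are positive, as they are for weak coupling. Then $Mv=(\det M)\omega$, so (H3) holds. The quadratic form of $M$ takes the value $\omega_1v_1+\omega_2v_2>0$ at $(\omega_2,-\omega_1)$, so (H2) holds.

The origin is Lyapunov stable and almost every nearby point is Poisson stable, whatever the higher order terms are. By Theorem~\ref{thm:A}, there are only two possibilities. Either the system has a convergent Birkhoff normalization, or every neighborhood of the origin contains a point that is not Poisson stable. In the second case the hypothesis of \cite{IB} fails. \hfill$\square$
\end{example}

\begin{example}
The Hamiltonian structure cannot simply be dropped. Let $m=2$, let $\omega$ satisfy (H1), and put
\[
N=\omega\cdot I+\tfrac12|I|^2,\qquad s=e^{-w_1-w_2}X_N .
\]
This analytic exosystem has the same orbits as $X_N$, so it is neutrally stable. On a torus with $I_1,I_2>0$ and $T\nabla N=2\pi n$, where $T>0$ and $n$ is primitive, the orbit through $\theta$ has period
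\[
T\int_0^1\exp\Bigl(\sum_j\sqrt{2I_j}\cos(\theta_j+2\pi n_jt)\Bigr)dt .
\]
All Fourier coefficients of $e^{r\cos\theta}$ are positive for $r>0$, so this period depends on $\theta$. On the other hand, a continuous first integral is constant on each torus, because the tori with dense orbits are dense. A conjugacy to a system $\dot\zeta_j=i\Omega_j(I)\zeta_j$ with real $\Omega_j$ would thus send each torus into a level set of the actions, on which all orbits have the same period. So no such conjugacy exists, even a continuous one. \hfill$\square$
\end{example}

\section{Conclusion}
For Hamiltonian exosystems with rationally independent frequencies and quasi-convex twist, the standing assumption of output regulation theory amounts to integrability. When the Hamiltonian is analytic and the twist satisfies (H3), recurrence of all small orbits is equivalent to the convergence of a Birkhoff normalization. This extends the center theorem of Poincar\'e and Lyapunov, within this class, to any number of degrees of freedom. We do not know whether (H3) is necessary for the analytic conclusion, or whether quasi-convexity can be weakened to nondegeneracy when $m\ge3$.

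\end{document}
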